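# How many integer variables does a corridor need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how many integer variables a mixed-integer model needs in order to stay inside a corridor, the region that a pointwise error tolerance leaves around a function. Fitting the corridor with $n$ linear pieces gives a model with $\lceil\log_2 n\rceil$ binary variables. We prove that, if $n$ is minimal and the upper boundary is convex and Lipschitz, no model uses fewer integer variables, even with unbounded integers, arbitrary convex constraints and any number of continuous variables. This holds in every dimension. We then show that the statement fails when independent corridors are modeled together. For $m$ univariate convex Lipschitz corridors requiring $n_1,\dots,n_m$ segments, exactly $b=\lceil\sum_i\log_2 n_i\rceil$ binary variables are needed. Yet there are two corridors for which three general integer variables replace four binaries, and arbitrarily large families for which $\lceil 0.774\,b\rceil$ suffice. Finally, we limit these savings for univariate convex Lipschitz corridors: they are $O(m)$ for absolute errors, and $\Omega(b/\log\log b)$ integer variables are always necessary.

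**Keywords** Piecewise linear functions · Corridors · Guaranteed tolerance · Mixed-integer convex formulations · Lower bounds · Lattice-free sets

**Mathematics Subject Classification** 90C11 · 41A15 · 52A35 · 52C07

## 1 Introduction

A common way to solve a mixed-integer nonlinear program is to replace each nonlinear term with a piecewise linear (PWL) function of guaranteed accuracy. Codsi, Ngueveu and Gendron [5] express this guarantee as a *corridor* between two functions. Their package LinA fits a univariate corridor with the least possible number of segments, with the aim of limiting the number of binary variables in the resulting mixed-integer linear program (MILP).

A PWL function is, however, only one way of staying inside a corridor. A model may also use general integer variables and nonlinear convex constraints, and a single integer variable can then select among arbitrarily many pieces. It is therefore not clear that minimizing the number of segments minimizes the number of integer variables. In this paper, we show that it does for one convex corridor, and that it need not for several.

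Our problem has the following features:

- The set to be modeled is not prescribed. Any subset of the corridor that covers the domain is acceptable.
- Only integer variables are counted. The lower bounds place no limit on their range or on the size of the model.
- The tolerance is fixed, so the results are not asymptotic in the error.

To the best of our knowledge, the exact minimum has not been studied for corridors. The closest works are the following.

Vielma and Nemhauser [17] gave formulations of a univariate PWL function with $n$ segments that use $\lceil\log_2 n\rceil$ binary variables. Huchette and Vielma [11] proposed variants with the same number of general integer variables. In both cases the PWL function is given in advance.

Duguet, Ngueveu and Lamothe [9] derived lower bounds for multivariate corridors from a hypergraph coloring problem. These bounds concern the number of pieces. We use the same colorings, and obtain them from formulations.

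Lubin, Vielma and Zadik [14] proved the *midpoint lemma*: if a set contains $w$ points whose pairwise midpoints all lie outside it, then each of its mixed-integer convex formulations has at least $\log_2 w$ integer variables. This is the standard bound that does not depend on the size of the model. It works well for absolute errors (Sect. 5.1), but for relative errors all midpoints of the graph may lie inside the corridor (Remark 2).

Hildebrand, Weismantel and Zenklusen [10] and Cevallos, Weltge and Zenklusen [4] used flat directions of lattice-free sets to remove integer variables recursively. Their bounds apply to formulations of limited size. We use a related recursion in Sect. 5.2, based on the subspace flatness theorem of Reis and Rothvoss [15].

Baes, Oertel and Weismantel [1] and Basu et al. [2] showed that optimality in convex minimization with $d$ integer variables can be certified by $2^d$ points. Our first theorem rests on the same classical principle, due to Doignon [8]. What we add is that a certificate that a formulation stays below the upper boundary is itself a fitting of the corridor.

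Our contributions are: (I) an exact formula for the number of integer variables of a convex or concave Lipschitz corridor in any dimension (Theorem 1), (II) an extension to univariate corridors with changes of concavity, tight up to an additive constant in the worst case (Corollary 1), (III) MILP formulations in which certain independent convex corridors share their integer variables and beat every binary formulation by a constant factor (Theorem 2), and (IV) a proof that, for univariate convex or concave Lipschitz corridors, this factor is at most doubly logarithmic (Theorem 3).

## 2 Definitions

All logarithms are in base 2.

**Definition 1** (*Corridor* [5, 9]) Let $D\subset\mathbb R^s$ be a full-dimensional polytope and let $l<h$ be continuous functions on $D$. The *corridor* between them is
$$\mathcal C=\{(x,y): x\in D,\ l(x)\le y\le h(x)\}.$$
It is *univariate* if $s=1$. It is *convex* (resp. *concave*) if $l$ and $h$ are Lipschitz and convex (resp. concave). We denote by $K=\{(x,y):x\in D,\ y>h(x)\}$ the region above $\mathcal C$.

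**Definition 2** (*Fitting*) A *piece* is the graph of an affine function over a polytope. A family of pieces *fits* $\mathcal C$ if the pieces lie in $\mathcal C$ and their domains cover $D$. The least size of such a family is $n(\mathcal C)$.

For univariate corridors, overlapping segments can be shortened, so $n(\mathcal C)$ is the optimal value of the corridor fitting problem of [5].

**Definition 3** (*Formulation*) Let $\mathcal C_1,\dots,\mathcal C_m$ be corridors with domains $D_1,\dots,D_m$. A *formulation with $d$ integer variables* is a convex set $Q$ of points $(x,y,u,z)$, with $z\in\mathbb R^d$ and $u$ of any finite dimension, such that:

- (F1) every point of $Q$ with $z\in\mathbb Z^d$ satisfies $(x_i,y_i)\in\mathcal C_i$ for all $i$;
- (F2) every $x\in D_1\times\dots\times D_m$ occurs in a point of $Q$ with $z\in\mathbb Z^d$.

It is *linear* if $Q$ is a polyhedron, and *binary* if $z\in[0,1]^d$ on $Q$. We write $r(\mathcal C_1,\dots,\mathcal C_m)$ for the least $d$ over all formulations, and $b(\mathcal C_1,\dots,\mathcal C_m)$ for the least $d$ over binary ones.

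The variables $u$ can be projected out, so we omit them. Replacing $y_i$ with $-y_i$ turns a concave corridor into a convex one, so the proofs only treat the convex case.

**Definition 4** (*Conflict*) A finite set $U\subset D$ is *in conflict* if some convex combination of the points $(x,l(x))$, $x\in U$, belongs to $K$. Otherwise it is *conflict-free*.

For convex corridors, the conflict-free sets are the linearly compatible sets of [9].

## 3 Formulating a single corridor

### 3.1 From pieces to integer variables

Call a set *$d$-representable* if it is the projection of the points of a polytope at which $d$ specified coordinates are integer. The usual logarithmic encoding extends to sets that already use integer variables.

**Lemma 1** *If $S_j$ is $d_j$-representable for $j=1,\dots,N$ and $\sum_j2^{d_j}\le2^d$, then $\bigcup_jS_j$ is $d$-representable. If every $d_j$ is zero, the variables can be taken binary.*

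*Proof* We use induction on $d$. If $N\le1$, add variables fixed to zero. Otherwise, by Kraft's inequality [6, Chap. 5], there are prefix-free binary words of lengths $d-d_j$. Grouping the indices by first letter gives two groups, each with $\sum2^{d_j}\le2^{d-1}$. By induction, their unions are represented by polytopes $Q_0$ and $Q_1$ with $d-1$ integer variables. Take
$$\operatorname{conv}\big((Q_0\times\{0\})\cup(Q_1\times\{1\})\big).$$
Its points with integer last coordinate are exactly those of $Q_0\times\{0\}$ and $Q_1\times\{1\}$. □

Products of pieces are polytopes, so Lemma 1 gives
$$r(\mathcal C_1,\dots,\mathcal C_m)\le b(\mathcal C_1,\dots,\mathcal C_m)\le\Big\lceil\sum_i\log n(\mathcal C_i)\Big\rceil. \tag{1}$$

### 3.2 Optimality of a fitting with the fewest pieces

We now go from a formulation to a fitting. We use the theorem of Doignon, Bell and Scarf [3, 8, 16]: *a finite system of linear inequalities with no solution in $\mathbb Z^d$ has a subsystem of at most $2^d$ inequalities with no solution in $\mathbb Z^d$.*

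**Lemma 2** *If $h$ is convex and $\mathcal C$ has a formulation with $d$ integer variables, then every finite set $F\subset D$ can be split into at most $2^d$ conflict-free sets.*

*Proof* We may assume that $F$ is in conflict. For each $x\in F$, choose $\omega_x=(x,y_x,z_x)\in Q$ with $z_x\in\mathbb Z^d$. We have $y_x\ge l(x)$. Hence, for each $U\subseteq F$ in conflict, some convex combination $\omega_U$ of the points $\omega_x$, $x\in U$, has its $(x,y)$-part in $K$. Let $z_U$ be its $z$-part, and set
$$M=\operatorname{conv}\{z_U: U\subseteq F\text{ in conflict}\}.$$
Both $Q$ and $K$ are convex, so every convex combination of the $\omega_U$ lies in $Q$ and has its $(x,y)$-part in $K$. By (F1), the polytope $M$ contains no integer point.

Among the inequalities describing $M$, select at most $2^d$ that have no common integer solution. Assign each $x\in F$ to one of them that $z_x$ violates. Let $U$ be the set of points assigned to a given inequality. If $U$ were in conflict, $z_U$ would violate this inequality as well, contradicting $z_U\in M$. □

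**Lemma 3** *Let $h$ be convex and Lipschitz. If every finite subset of $D$ can be split into at most $N$ conflict-free sets, then there are affine functions $g_1,\dots,g_N$ with $l\le\max_jg_j\le h$ on $D$. In particular, $n(\mathcal C)\le N$.*

*Proof* Let $L$ be a Lipschitz constant of $h$. The function $\tilde h(x)=\min_{x'\in D}\big(h(x')+L\|x-x'\|\big)$ is a convex $L$-Lipschitz extension of $h$ to $\mathbb R^s$. Let $\mathcal G$ be the set of affine functions $g$ such that $g\le\tilde h$ on $\mathbb R^s$ and $\max_Dg\ge\min_Dl$. Their gradients have norm at most $L$, so $\mathcal G$ is compact.

Let $U$ be nonempty and conflict-free. The polytope $\operatorname{conv}\{(x,l(x)):x\in U\}$ misses the open convex set $\{y>\tilde h(x)\}$, so a hyperplane separates them. It is not vertical, because the open set projects onto $\mathbb R^s$. It is therefore the graph of some $g\in\mathcal G$ with $g\ge l$ on $U$.

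It follows that any finitely many of the closed sets
$$\{(g_1,\dots,g_N)\in\mathcal G^N:\ \max_jg_j(x)\ge l(x)\},\qquad x\in D,$$
have a common point. By compactness, they all do. Finally, the graph of $\max_jg_j$ over $D$ consists of at most $N$ pieces. □

**Theorem 1** *Let $\mathcal C$ be a corridor in any dimension. If $h$ is convex and Lipschitz, or if $l$ is concave and Lipschitz, then*
$$r(\mathcal C)=b(\mathcal C)=\lceil\log n(\mathcal C)\rceil,$$
*and the minimum is attained by a linear binary formulation.*

*Proof* Lemmas 2 and 3 give $n(\mathcal C)\le2^{r(\mathcal C)}$. Combine this with (1). □

Thus, on a univariate convex or concave corridor, the greedy fitting of [5] followed by a logarithmic encoding uses the fewest integer variables among all mixed-integer convex models. For example, [5, Table 4] reports 8, 12, 25 and 35 segments for $x^2$ on $[-3.5,3.5]$ at four tolerances, and 3, 4, 9 and 13 segments for $\ln x$ on $[1,32]$. These instances need exactly 3, 4, 5, 6 and 2, 2, 4, 4 integer variables.

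**Remark 1** Lemma 2 only uses that integer points avoid $K$ and that each $x\in D$ has an integer point with $y\ge l(x)$. The lower bound therefore also holds for one-sided models, such as a model of a concave cost to be minimized.

**Remark 2** Consider the relative overestimation corridor $x^p\le y\le(1+\varepsilon)x^p$ on $[1,R]$, where $p>1$ and $2^{p-1}\le1+\varepsilon$. Since $\frac{a^p+c^p}2\le2^{p-1}\big(\frac{a+c}2\big)^p$, the midpoint of any two points of the graph of $x^p$ lies in the corridor. A midpoint argument on the graph thus gives no bound. However, the chord over $[a,\rho a]$ has value at least $\rho^{p-1}a^p$ at $2a$, so it leaves the corridor for large $\rho$, independently of $a$. Hence $n(\mathcal C)$ tends to infinity with $R$, and by Theorem 1 so does $r(\mathcal C)$.

### 3.3 Corridors with changes of concavity

**Corollary 1** *If a univariate corridor $\mathcal C$ is the union of $k$ convex or concave sub-corridors $\mathcal C^1,\dots,\mathcal C^k$, then $r(\mathcal C)\ge\max_j\lceil\log n(\mathcal C^j)\rceil$ and $n(\mathcal C)\le k\,2^{r(\mathcal C)}$.*

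*Proof* Restricting $x$ to the domain of $\mathcal C^j$ turns a formulation of $\mathcal C$ into one of $\mathcal C^j$. Apply Theorem 1 and concatenate the $k$ fittings. □

The second inequality is tight up to a constant factor. Take $|y-\sin x|\le\delta$ on $[0,2\pi N]$ with $\delta<1/2$, so that $k=2N$. One period needs $n_0\ge2$ segments. A single additional integer variable selects the period, so $2^{r(\mathcal C)}<4n_0$. Cutting a fitting at the ends of the periods shows that $n(\mathcal C)+N-1\ge Nn_0$. Therefore $n(\mathcal C)>Nn_0/2>k\,2^{r(\mathcal C)}/16$.

## 4 Sharing integer variables between corridors

In applications such as the network design problem of [5], many terms are linearized, each within its own corridor. From now on, $\mathcal C_1,\dots,\mathcal C_m$ are univariate convex or concave corridors. We write
$$n_i=n(\mathcal C_i),\qquad B=\sum_i\log n_i,$$
and we abbreviate the two minima of Definition 3 as $r$ and $b$. The variables $x_i$ are independent, so Theorem 1 suggests that $r=\lceil B\rceil$. We show that this formula is correct for $b$ but not for $r$.

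### 4.1 Case of binary variables

The next lemma provides an analogue of the hiding sets of Kaibel and Weltge [13].

**Lemma 4** *Let $\mathcal C$ be a univariate convex corridor and $n=n(\mathcal C)$. There are $t_1<\dots<t_n$ in $D$ such that the segment between any two of the points $v_j=(t_j,l(t_j))$ meets $K$.*

*Proof* Assume $n\ge2$. Since $l$ is convex, a finite set is in conflict if and only if the pair formed by its smallest and largest elements is. By Lemma 3, some finite $F\subset D$ cannot be split into $n-1$ conflict-free sets.

Let $t_1=\min F$. Let $t_{j+1}$ be the first point of $F$ after $t_j$ such that $\{t_j,t_{j+1}\}$ is in conflict, as long as one exists. These points start consecutive conflict-free blocks that partition $F$, so there are at least $n$ of them. For $j<k$, the set $\{t_j,t_{j+1},t_k\}$ is in conflict, and hence so is $\{t_j,t_k\}$. □

Let $t_{i,j}$, $v_{i,j}$ and $K_i$ denote these objects for $\mathcal C_i$, and fix a formulation. For each $q$ in $\Omega=\prod_i\{1,\dots,n_i\}$, choose a point of $Q$ that has $x_i=t_{i,q_i}$ for all $i$ and an integer part $z_q\in\mathbb Z^d$. In each corridor this point lies on or above $v_{i,q_i}$. By (F1), for every probability vector $\lambda$ on $\Omega$ and every $i$,
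$$\sum_q\lambda_qv_{i,q_i}\in K_i\quad\Longrightarrow\quad\sum_q\lambda_qz_q\notin\mathbb Z^d. \tag{2}$$

**Proposition 1** *The points $z_q$ are distinct, and $b=\lceil B\rceil$.*

*Proof* If $q_i\ne q'_i$, then Lemma 4 and (2) give a non-integer point on the segment $[z_q,z_{q'}]$, so $z_q\ne z_{q'}$. A binary formulation thus satisfies $2^d\ge|\Omega|=2^B$. The converse is (1). □

### 4.2 Savings for skewed corridors

In some corridors, the weight that selects between two consecutive segments does not have to be binary. It is enough that it be either zero or not too small.

**Definition 5** (*Skewed corridor*) A univariate convex corridor $\mathcal C$ is *skewed* if it has a fitting $P_1,\dots,P_n$, ordered from left to right and with $n=n(\mathcal C)$, such that
$$(1-\lambda)P_j+\lambda P_{j+1}\subseteq\mathcal C\qquad\text{for all } j<n\text{ and }\lambda\in[1/3,1].$$

Both absolute and relative errors give rise to such corridors.

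**Lemma 5**

*(a) The corridor $\max(0,x)\le y\le\max(0,x)+2/3$ on $[-1,3]$ is skewed, with $n(\mathcal C)=2$.*

*(b) For every $\varepsilon>0$ and $n\ge2$, there are $p,R>1$ such that the corridor $x^p\le y\le(1+\varepsilon)x^p$ on $[1,R^n]$ is skewed, with $n(\mathcal C)=n$.*

*Proof* (a) The chord from $(-1,0)$ to $(3,3)$ has value $3/4$ at $0$, so one segment is not enough. Let $P_1,P_2$ be the two segments of the graph of $\max(0,x)$. A point of $(1-\lambda)P_1+\lambda P_2$ has $x=\lambda\zeta-(1-\lambda)\xi$ and $y=\lambda\zeta$, with $\xi\in[0,1]$ and $\zeta\in[0,3]$. For $\lambda\ge1/3$,
$$y-\max(0,x)=\min\big(\lambda\zeta,(1-\lambda)\xi\big)\in[0,2/3].$$

(b) Given $R>1$, define $p$ by $(3R)^{p-1}=1+\varepsilon$. Let $P_j$ be the chord of $x^p$ over $[R^{j-1},R^j]$. Its endpoints, and hence all its points, satisfy $y\le R^{j(p-1)}x$. Thus $x^p\le y\le R^{p-1}x^p$ on $P_j$, so $P_j\subseteq\mathcal C$.

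For $\lambda\ge1/3$, a point of $(1-\lambda)P_j+\lambda P_{j+1}$ satisfies $y\ge x^p$ by convexity. It also satisfies $x\ge R^j/3$ and $y\le R^{(j+1)(p-1)}x$. Therefore $y\le(3R)^{p-1}x^p=(1+\varepsilon)x^p$.

It remains to exclude a fitting with $n-1$ segments when $R$ is large. One of these segments would cover an interval $[a,\rho a]$ with $\rho=R^{n/(n-1)}$, and would lie on or above the chord over that interval. Fix $\tau>1$ with $(1-1/\tau)(1+\varepsilon)^{1/(n-1)}>1$, and let $R>\tau$. At $x=\tau a$, the chord has value at least $(\tau-1)\rho^{p-1}a^p$. Its ratio to $x^p$ is therefore at least
$$(1-1/\tau)(\rho/\tau)^{p-1}=(1-1/\tau)(1+\varepsilon)^{\log(\rho/\tau)/\log(3R)}.$$
As $R\to\infty$, this tends to $(1-1/\tau)(1+\varepsilon)^{n/(n-1)}>1+\varepsilon$, a contradiction. □

The saving comes from the following system, which covers all but one of $2^k$ combinations of segments with only $k-1$ integer variables.

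**Lemma 6** *Let $k\in\{2,3\}$. For $i=1,\dots,k$, let $P_i^0,P_i^1$ be consecutive segments, as in Definition 5, of a skewed corridor $\mathcal C_i$. Some $(k-1)$-representable subset of $\mathcal C_1\times\dots\times\mathcal C_k$ contains $P_1^{\sigma_1}\times\dots\times P_k^{\sigma_k}$ for every nonzero $\sigma\in\{0,1\}^k$.*

*Proof* Consider the constraints
$$z\in\mathbb Z_{\ge0}^k,\qquad\sum_iz_i=k,\qquad\frac{z_i}k\le\lambda_i\le\min(1,z_i),\qquad(x_i,y_i)\in(1-\lambda_i)P_i^0+\lambda_iP_i^1.$$
The last one is linear: it says that $(x_i,y_i)$ is a convex combination of the four endpoints, with total weight $\lambda_i$ on those of $P_i^1$. All variables are bounded, and $z_k$ is integer as soon as the other $z_i$ are.

Each $\lambda_i$ is either $0$ or at least $1/3$, so $(x_i,y_i)\in\mathcal C_i$. Given $\sigma\ne0$, choose $z$ with sum $k$ and the same support as $\sigma$. Then $\lambda=\sigma$ is feasible. □

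**Theorem 2** *Linear formulations achieve the following bounds.*

*(a) Two skewed corridors with three segments each have $r\le3$, whereas $b=4$.*

*(b) If $m$ is a multiple of 3, all corridors are skewed and all $n_i$ are even, then*
$$r\le\Big\lceil B-\frac m3\log\frac85\Big\rceil.$$
*In particular, if all $n_i=2$, then $r\le\lceil0.774\,m\rceil$, whereas $b=m$.*

*Proof* The values of $b$ follow from Proposition 1.

(a) Apply Lemma 6 to segments 1 and 2 of both corridors, and then to segments 2 and 3. The resulting two 1-representable sets cover all pairs of segments except $(1,1)$, $(1,3)$ and $(3,1)$. These three products are 0-representable. Since $2+2+1+1+1\le2^3$, Lemma 1 applies.

(b) Pair up consecutive segments in each corridor, and group the corridors in triples. There are $2^{B-m}$ ways to choose one pair in every corridor. Given such a choice, the eight products of segments of each triple are covered by the 2-representable set of Lemma 6 and one 0-representable set.

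Take all Cartesian products of these sets over the triples. They lie in $\prod_i\mathcal C_i$ and cover every product of segments. Numbers of integer variables add under Cartesian products, so the sum in Lemma 1 equals
$$2^{B-m}(4+1)^{m/3}=2^B(5/8)^{m/3}.$$
The last claim follows from $(\log5)/3<0.774$. □

For instance, nine copies of the corridor of Lemma 5(a) can be modeled with seven integer variables, because $5^3\le2^7$. When $m$ is a multiple of nine, repeating this block gives a MILP of size $O(m)$ with $7m/9$ integer variables.

**Remark 3** The saving depends on having one tolerance per term. If a single absolute tolerance is imposed on a sum of convex Lipschitz terms, the result is one multivariate convex corridor, and by Theorem 1 general integers gain nothing over binaries.

## 5 Limits on the savings

### 5.1 Absolute errors

For absolute errors, the parity argument of [14] shows that the saving per corridor is bounded.

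**Proposition 2** *If each $h_i-l_i$ is constant, then $r\ge\sum_i\log\lceil n_i/3\rceil\ge B-m\log3$. If, in addition, each $l_i$ is quadratic, then $r=\lceil B\rceil$.*

*Proof* Consider one corridor, with $\delta=h-l$. We claim that $(v_j+v_k)/2\in K$ whenever $k\ge j+3$.

Let $G$ be the chord of $l$ over $[t_j,t_k]$ minus $l$. This function is concave and nonnegative. By Lemma 4, on each interval between consecutive points $t_j,\dots,t_k$, it exceeds its own chord somewhere by more than $\delta$. In particular, $G>\delta$ somewhere in the first interval and somewhere in the last. By concavity, $G>\delta$ at $t_{j+1}$ and $t_{j+2}$, so $G>2\delta$ somewhere between these two points. A nonnegative concave function is at least half its maximum at the middle of its domain, which proves the claim.

Keep only the $q\in\Omega$ with all entries in $\{1,4,7,\dots\}$. By (2), the corresponding $z_q$ are distinct modulo 2, so $2^r\ge\prod_i\lceil n_i/3\rceil$.

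If $l$ is quadratic, $G$ is largest at the midpoint. The claim then holds for all $j<k$, and all of $\Omega$ can be kept. □

Together with Lemma 5(a) and Theorem 2, this shows that the largest value of $b-r$ over $m$ corridors with absolute errors is $\Theta(m)$.

### 5.2 General case based on lattice-free sets

Proposition 2 does not cover relative errors, and its first bound is trivial when all $n_i\le3$. We now give a bound for all cases. The idea is that a constant fraction of the points $z_q$ spans a body with a lattice-free copy at scale $1/5$. Many of these points then lie in a subspace of lower dimension, and the argument can be repeated there.

**Lemma 7** *Let $K\subset\mathbb R^2$ be convex. Let $v_j$, $j\in J$, be finitely many points outside $K$ such that the segment between any two of them meets $K$. Let $\pi$ be a probability distribution on $J$ with all $\pi_j\le19/20$. Then there are $J'\subseteq J$ with $\pi(J')\ge1/40$ and $o\in\operatorname{conv}\{v_j:j\in J\}$ such that*
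$$\tfrac45o+\tfrac15v_j\in K\qquad\text{for all }j\in J'.$$

*Proof* Suppose first that two indices $j,k$ each have mass at least $1/40$. Exchanging them if necessary, we have $(1-\theta)v_k+\theta v_j\in K$ for some $\theta\in[1/2,1]$. Take $J'=\{j\}$ and $o=\frac54\big((1-\theta)v_k+(\theta-\frac15)v_j\big)$.

Otherwise, any two indices have total mass less than $39/40$, and so $|J|\ge3$. Choose a point of $K$ on each segment $[v_j,v_k]$, and let $\Gamma\subseteq K$ be the convex hull of the chosen points. No three $v_j$ are collinear, since the middle one would belong to $K$. A line cannot meet all three open sides of a triangle, so $\Gamma$ is two-dimensional.

By John's theorem [12], after an affine change of coordinates, $\Gamma$ contains the unit disc centered at $o=0$ and lies in the concentric disc of radius 2. If two points of norm greater than 4 make an angle of at most $120^\circ$, the segment between them stays at distance greater than 2 from $o$, and hence misses $\Gamma$. Among any three vectors in the plane, two make such an angle. So at most two of the $v_j$ have norm greater than 4.

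Let $J'$ index the others. Then $\pi(J')\ge1/40$, and $v_j/5\in\Gamma$ for every $j\in J'$. □

For a full-rank lattice $\Lambda$ and a convex body $P$ in a Euclidean space $A$ of dimension $e$, the *covering radius* $\mu$ is the least number such that $\Lambda+\mu P=A$. We use the following result of Reis and Rothvoss [15, Theorem 3], in which $c_0\ge1$ is an absolute constant. *There is an orthogonal projection $\Pi$ onto a subspace of some dimension $k\ge1$ such that $\Pi\Lambda$ is a lattice and*
$$\operatorname{vol}_k\big(\Pi(\mu P)\big)\le\big(c_0\log^3(2e)\big)^k\det(\Pi\Lambda). \tag{3}$$

Set $\Phi=6c_0\log^3(2d)$. The passage from volumes to fibers in the next lemma follows Dadush [7].

**Lemma 8** *Let $X\subset\mathbb Z^d$ be finite, with affine hull $A$ of dimension $e\ge1$. Let $\emptyset\ne X'\subseteq X$ and $w\in A$ be such that $\frac45w+\frac15\operatorname{conv}X'$ contains no integer point. Then, for some $k\in\{1,\dots,e\}$, at least $\Phi^{-k}|X'|$ points of $X'$ lie in an affine subspace of dimension $e-k$.*

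*Proof* If $X'$ has dimension less than $e$, take $k=1$. Otherwise, translate by an integer vector so that $0\in X$. Then $\Lambda=A\cap\mathbb Z^d$ has full rank in $A$, and $P=\operatorname{conv}X'$ is a convex body in $A$. Every translate of $\mu P$ in $A$ meets $\Lambda$, while some translate of $P/5$ does not. Hence $\mu>1/5$.

Take $\Pi$ as in (3) and put $P'=\Pi(\mu P)$. The translates of $P'$ by $\Pi\Lambda$ cover $\Pi A$, so $P'$ contains a measurable fundamental domain $E$ of $\Pi\Lambda$. The sets $a+E$, for $a\in\Pi X'$, are disjoint and lie in $\Pi P+P'=(1+1/\mu)P'$. Therefore
$$|\Pi X'|\det(\Pi\Lambda)\le6^k\operatorname{vol}_k(P').$$
By (3), $|\Pi X'|\le\Phi^k$. The largest fiber of $\Pi$ in $X'$ is the required subset. □

**Theorem 3** *There is an absolute constant $c$ with the following property. For any number of univariate convex or concave corridors, every formulation with $d\ge1$ integer variables satisfies*
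$$B\le6\,d\log\log(2d)+c\,d.$$
*In particular, $r=\Omega(b/\log\log b)$ as $b\to\infty$, uniformly over these corridors.*

*Proof* Corridors with $n_i=1$ can be projected out, so assume that all $n_i\ge2$. Call a nonempty set $\Omega'\subseteq\Omega$ *spread* if, for some $i$, no value of $q_i$ is shared by more than $19/20$ of its elements. Its *dimension* is the affine dimension of $\{z_q:q\in\Omega'\}$.

We first show that a set that is not spread is small. Let $q$ be uniform on such a set $\Omega'$. Each $q_i$ takes one value with probability greater than $19/20$, and the binary entropy of $1/20$ is less than $0.3$. Subadditivity of entropy and Fano's inequality [6, Chap. 2] give
$$\log|\Omega'|\le\sum_iH(q_i)\le\sum_i\Big(0.3+\frac{\log n_i}{20}\Big)\le\frac B2. \tag{4}$$

Now let $\Omega'$ be spread in coordinate $i$. Its dimension is positive by Proposition 1. Apply Lemma 7 to $K_i$ and to the distribution of $q_i$ on $\Omega'$, with $J$ its support. Write the resulting point as $o=\sum_{q\in\Omega'}\alpha_qv_{i,q_i}$, where $\alpha$ is a probability vector, and set
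$$w=\sum_{q\in\Omega'}\alpha_qz_q,\qquad\Omega''=\{q\in\Omega':q_i\in J'\}.$$
Then $|\Omega''|\ge|\Omega'|/40$. For every probability vector $\beta$ on $\Omega''$, convexity of $K_i$ shows that $\lambda=\frac45\alpha+\frac15\beta$ satisfies the hypothesis of (2). Hence
$$\tfrac45w+\tfrac15\operatorname{conv}\{z_q:q\in\Omega''\}$$
contains no integer point. The $z_q$ are distinct, so Lemma 8 gives an integer $k\ge1$ and a subset of $\Omega'$ of size at least $(40\Phi)^{-k}|\Omega'|$ whose dimension is smaller by at least $k$.

Start from $\Omega$ and repeat this step while the current set is spread. The values of $k$ add up to at most $d$. We therefore end with a set that is not spread and has at least $2^B(40\Phi)^{-d}$ elements. By (4),
$$B\le2d\log(40\Phi)=6\,d\log\log(2d)+2d\log(240c_0).$$
The last claim follows from $r\le b=\lceil B\rceil$, since $r=0$ forces $B=0$ by Proposition 1. □

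## 6 Conclusion and future work

For one convex or concave corridor, the least number of linear pieces determines the least number of integer variables exactly. An exact fitting algorithm therefore solves both problems, and lower bounds on pieces, such as those of [9], become lower bounds for all mixed-integer convex formulations of these corridors. For several univariate convex corridors, general integer variables can do better than binaries by a constant factor, and never by more than a doubly logarithmic one.

We do not know whether the ratio $b/r$ is bounded. We also do not know whether $b-r=O(m)$ holds beyond absolute errors, even for two corridors. Finally, our results only count variables, and the effect of the shared formulations on solving times remains to be tested.
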